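# At Most N−1 of the 3N−6 Shape Variables of a 3D Formation Can Be Decoupled under Gradient Control When N ≥ 11

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the variables that describe a 3D formation can be kept from interfering with one another. Orthogonal basis methods make three variables orthogonal with respect to the motion of one agent. We consider orthogonality with respect to the motion of all $N$ agents, which governs the error coupling under gradient control with constant agent weights. We show that, among any $3N-6$ smooth independent shape variables, at most $\max\{N-1,10\}$ can be orthogonal to all the others. For $N\ge 11$ the maximum is exactly $N-1$. We also show that no set of mutually orthogonal shape variables has more than $7(N-1)/3$ members. Both bounds hold on arbitrarily small open sets, for all weights, and with no restriction on sensing. Finally, for $N\geq 3$, a full set of $3N-6$ mutually orthogonal variables exists on a dense open set of configurations if and only if $N=3$.

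*Keywords:* Formation Control; Orthogonal Coordinates; Decoupling; Shape Space.

## 1 Introduction

A formation shape controller is built on scalar variables that are insensitive to translations and rotations of the group. The usual choice is a set of inter-agent distances, with every agent descending the gradient of the squared errors (Krick et al., 2009). Signed areas may be added to tell a shape from its reflection (Anderson et al., 2017). Such variables interfere with each other, since a motion that corrects one error generally disturbs others.

Several methods reduce this interference through the choice of variables. In Liu and de Queiroz (2020), a tetrahedralized formation was described by exactly $3N-6$ projection variables, and the three variables of each ordinary follower have orthogonal gradients with respect to that follower's position. The same principle was applied with bipolar coordinates in Mehdifar et al. (2023) and with bispherical coordinates in Mirzaeedodangeh et al. (2024). In all these works, orthogonality refers to one agent moving while its neighbors stand still. It is natural to ask whether a better choice would be orthogonal for the whole team and, if not, how many variables can be freed from interference.

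Related questions arise in mechanics and geometry. Orthogonal shape coordinates for three bodies are classical (Littlejohn and Reinsch, 1997). For $N$ bodies, polyspherical coordinates separate $N-1$ radial variables from the remaining ones (Mladenović, 2000). In DeTurck and Yang (1984), orthogonal coordinates were shown to exist locally on every Riemannian 3-manifold, and a curvature obstruction was given in higher dimensions. In Gauduchon and Moroianu (2020), they were ruled out on the projective spaces $\mathbb{CP}^m$ and $\mathbb{HP}^m$, $m\ge2$. This is the closest result to ours, since $\mathbb{CP}^{N-2}$ is the space of planar shapes up to similarity. Extensions to certain Kähler 4-manifolds and to rank-one symmetric spaces appeared in Johnson (2023) and Bolsinov et al. (2025). These nonexistence results concern full coordinate systems and do not cover 3D shapes.

In this paper, we bound the amount of orthogonality available to a 3D formation. For $N\ge11$, we show that at most $N-1$ of the $3N-6$ variables can be decoupled from the rest, so the polyspherical count is optimal. If variables need only be orthogonal to one another, the largest possible number lies between $\lfloor 3(N-1)/2\rfloor$ and $7(N-1)/3$. Thus, a fully orthogonal set does not exist even locally when $N\ge6$. For $N=4,5$, we exclude it near isotropic configurations, such as the regular tetrahedron with equal weights. To our knowledge, these are the first bounds on partial orthogonality in the $N$-body shape space.

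## 2 Background Material

We first fix the notation and recall some standard facts. Smooth means $C^\infty$, open sets are nonempty, and $D_s$ is the derivative in the direction $s$.

### 2.1 Jacobi Vectors

Let agents $1,\dots,N$, $N\ge3$, have positions $p_i\in\mathbb R^3$ and constant weights $m_i>0$, and set $n=N-1$. Let $\bar m_\alpha$ and $\bar p_\alpha$ be the total weight and the weighted centroid of the first $\alpha$ agents. The Jacobi vectors

$$x_\alpha=\sqrt{m_{\alpha+1}\bar m_\alpha/\bar m_{\alpha+1}}\;(p_{\alpha+1}-\bar p_\alpha),\qquad \alpha=1,\dots,n,$$

are the columns of a matrix $X\in\mathbb R^{3\times n}$, which describes the formation up to translation. We use the inner product $\langle y,y'\rangle=\operatorname{tr}(y^\intercal y')$. Since $\sum_i m_i\|\dot p_i\|^2=\bar m_N\|\dot{\bar p}_N\|^2+\|\dot X\|^2$, any two functions of $X$ satisfy

$$\sum_i m_i^{-1}(\nabla_{p_i}f)^\intercal\nabla_{p_i}f'=\langle\nabla f,\nabla f'\rangle. \tag{1}$$

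A configuration is *isotropic* if $XX^\intercal$ is a positive multiple of $I_3$. Such configurations exist for every $N\ge4$.

### 2.2 Rotations and Deformations

For $\Omega\in\mathbb R^3$ and $y\in\mathbb R^{3\times n}$, the matrix $\Omega\times y$ is formed column by column. The *bracket* of two matrices is $[y,y']=\sum_\alpha y_\alpha\times y'_\alpha\in\mathbb R^3$, so that

$$\langle\Omega\times y,y'\rangle=\Omega^\intercal[y,y'].$$

The infinitesimal rotations of $X$ are the matrices $\Omega\times X$. Their orthogonal complement is the space of deformations

$$\mathcal D=\{y:[X,y]=0\}.$$

The inertia matrix $\Theta=\|X\|^2I_3-XX^\intercal$ satisfies $\langle\Omega\times X,\Omega'\times X\rangle=\Omega^\intercal\Theta\Omega'$. If the agents are not collinear, then $\Theta$ is positive definite and $\dim\mathcal D=3N-6$.

### 2.3 Unions of Independent Sets

**Lemma 1** (Horn, 1955; Rado, 1962). *A finite family of vectors can be partitioned into two linearly independent subfamilies if and only if the size of every subfamily is at most twice its rank.*

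## 3 Problem Statement

A *shape variable* on an open set $\mathcal U\subset\mathbb R^{3\times n}$ is a smooth function whose gradient is nonzero and belongs to $\mathcal D$ at every point. The latter condition says that the function is unchanged by small rotations. Distances, angles, signed volumes and projection variables are examples, away from their degenerate configurations. We write $g_a$ and $H_a$ for the gradient and Hessian of a shape variable $f_a$.

A set of $3N-6$ shape variables is *complete* if the gradients are linearly independent throughout $\mathcal U$. They then span $\mathcal D$ at noncollinear configurations. Given a complete set and a desired formation $X^*\in\mathcal U$, let $\tilde f_a=f_a(X)-f_a(X^*)$ and consider the gradient control

$$\dot p_i=u_i=-m_i^{-1}\sum_b\kappa_b\tilde f_b\nabla_{p_i}f_b,\qquad\kappa_b>0. \tag{2}$$

By (1), the error dynamics are

$$\dot{\tilde f}_a=-\sum_b\kappa_b\langle g_a,g_b\rangle\tilde f_b. \tag{3}$$

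We say that $f_a$ and $f_b$ are *orthogonal* if $\langle g_a,g_b\rangle=0$ throughout $\mathcal U$. A member of a complete set is *decoupled* if it is orthogonal to every other member.

Our objective is to find how many variables can be decoupled, and how many can be mutually orthogonal. Each variable may depend on all the agents.

**Remark 1.** The variable $f_a$ is decoupled if and only if, for every desired formation in $\mathcal U$, $\tilde f_a=0$ implies $\dot{\tilde f}_a=0$. This follows from (3), because varying $X^*$ near $X$ produces every sufficiently small error vector. In other words, a decoupled constraint stays satisfied while the others are being corrected.

## 4 Orthogonal Shape Variables

Our lower bounds come from two classical constructions. The first is a form of polyspherical coordinates.

**Lemma 2.** *On a dense open set, there is a complete set with $N-1$ decoupled variables. It determines the formation up to translation and rotation, with no reflection ambiguity.*

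**Proof.** Let $\rho_\alpha=\|x_\alpha\|$ and $b_\alpha=x_\alpha/\rho_\alpha$. Consider the set where all $\rho_\alpha>0$, $b_1\times b_2\ne0$, and $b_\alpha\neq b_1$ for $\alpha\ge3$. Let $R\in SO(3)$ be the frame obtained by orthonormalizing $b_1,b_2$.

Take as variables $\rho_1,\dots,\rho_n$, the product $b_1^\intercal b_2$, and, for each $\alpha\ge3$, the two stereographic coordinates of $R^\intercal b_\alpha$ from the pole $R^\intercal b_1=[1,0,0]^\intercal$. Together with $R$, they define a diffeomorphism onto
$$SO(3)\times(0,\infty)^n\times(-1,1)\times\mathbb R^{2n-4}.$$
Motion along $\nabla\rho_\alpha$ only rescales $x_\alpha$, which changes no other variable. Hence each $\rho_\alpha$ is decoupled. □

**Lemma 3.** *On a dense open set, there are $\lfloor3(N-1)/2\rfloor$ mutually orthogonal shape variables.*

**Proof.** Group the Jacobi vectors into pairs $(x,x')$, and assign to each pair
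$$\|x\|^2-\|x'\|^2,\qquad x^\intercal x',\qquad\|x\times x'\|^2.$$
The gradients are multiples of
$$(x,-x'),\qquad (x',x),\qquad \big(\|x'\|^2x-(x^\intercal x')x',\ \|x\|^2x'-(x^\intercal x')x\big).$$
They are mutually orthogonal, and nonzero when $x\times x'\ne0$. Different pairs involve different columns of $X$. If one vector is left over, add its length. □

**Remark 2.** In Liu and de Queiroz (2020), the projection variables of agent $l$ depend only on agents $1,\dots,l$, and their gradients with respect to $p_l$ are orthogonal. With $m_i=\epsilon^i$, (1) shows that the cosines between their full gradients are $O(\sqrt\epsilon)$ at each nondegenerate configuration. These variables therefore become mutually orthogonal as $\epsilon\to0$. For $N\ge6$, the results below show that no choice of variables reaches this limit with positive weights.

## 5 Limits of Decoupling

### 5.1 Preliminary Analysis

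Define $B_{ab}=H_ag_b$. Differentiating $\langle g_a,\Omega\times X\rangle=0$ for constant $\Omega$ gives $H_a(\Omega\times X)=\Omega\times g_a$. Therefore,

$$\langle B_{ab},\Omega\times X\rangle=\Omega^\intercal[g_a,g_b]. \tag{4}$$

**Lemma 4.** *Each identity below holds whenever the variables appearing in it are distinct and mutually orthogonal:*

$$B_{ab}=-B_{ba},\qquad\langle B_{ab},g_c\rangle=0, \tag{5}$$

$$\langle B_{ab},B_{cd}\rangle=\langle B_{bc},B_{ad}\rangle=\langle B_{ca},B_{bd}\rangle. \tag{6}$$

**Proof.** The first identity is the gradient of $\langle g_a,g_b\rangle=0$. The quantity $\langle H_ag_b,g_c\rangle$ is then skew in its first two indices and symmetric in its last two, so it vanishes. Differentiating it along $g_d$ yields
$$\langle B_{ac},B_{bd}\rangle+\langle B_{ab},B_{cd}\rangle=-D^3f_a(g_b,g_c,g_d).$$
After subtracting the same equation with $c$ and $d$ exchanged, we obtain
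$$2\langle B_{ab},B_{cd}\rangle=\langle B_{bc},B_{ad}\rangle+\langle B_{ca},B_{bd}\rangle.$$
By cyclic permutation of $a,b,c$, each quantity in (6) is the average of the other two. Hence they are equal. □

Identity (5) is the argument behind Dupin's theorem. For a full orthogonal system, (6) amounts to the curvature condition of DeTurck and Yang (1984) combined with the submersion formula of O'Neill (1966). Here, it is important that (6) requires only four orthogonal functions. We exploit it through the following algebraic result.

**Lemma 5.** *Let $S$ and $T$ be finite sets, and let $A_{ac}\in\mathbb R^r$, $a\in S$, $c\in T$, satisfy*

$$A_{ac}^\intercal A_{bd}+A_{ad}^\intercal A_{bc}=0\qquad(a\ne b,\ c\ne d). \tag{7}$$

*If $|T|>2r$, there are numbers $\beta_c$, not all zero, such that $\sum_{c}\beta_cA_{ac}=0$ for every $a\in S$.* (See Appendix A.1 for proof.)

For the next two lemmas, consider a complete set in which $f_1,\dots,f_k$ are decoupled, on an open set where $\operatorname{rank}X=3$. Let
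$$E=\operatorname{span}\{g_1,\dots,g_k\},\qquad\Omega_{ab}=\Theta^{-1}[g_a,g_b].$$
For $e=\sum_{a\le k}\beta_ag_a$ and $s\in E^\perp$, let $h_es$ be the orthogonal projection of $\sum_a\beta_aH_as$ onto $E^\perp$. The operator $h_e$ is symmetric on $E^\perp$. If $e$ is a smooth vector field with values in $E$, then

$$\langle D_se,u\rangle=\langle h_es,u\rangle\qquad(s,u\in E^\perp). \tag{8}$$

**Lemma 6.** *For distinct $a,b,c\le k$ and any index $d\notin\{a,b,c\}$,*

$$\Omega_{ab}^\intercal[g_c,g_d]=\Omega_{bc}^\intercal[g_a,g_d]=\Omega_{ca}^\intercal[g_b,g_d]. \tag{9}$$

*Moreover, for $e,e'\in E$ and $u,v\in\mathcal D\cap E^\perp$,*

$$\langle h_ev,h_{e'}u\rangle-\langle h_eu,h_{e'}v\rangle=2[u,v]^\intercal\Theta^{-1}[e,e']. \tag{10}$$

**Proof.** Let $a,b\le k$ be distinct. By (4), $B_{ab}-\Omega_{ab}\times X$ belongs to $\mathcal D$. By (5), it is orthogonal to every gradient other than $g_a$ and $g_b$. Hence,

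$$B_{ab}-\Omega_{ab}\times X\in\operatorname{span}\{g_a,g_b\}. \tag{11}$$

Since $B_{cd}$ is orthogonal to $g_a$ and $g_b$, (4) and (11) give $\langle B_{ab},B_{cd}\rangle=\Omega_{ab}^\intercal[g_c,g_d]$. Thus, (9) follows from (6).

Identity (10) is the Ricci equation of the level sets of $(f_1,\dots,f_k)$, and we verify it directly. Both sides are bilinear and skew in $e,e'$, so it suffices to take $e=g_a$ and $e'=g_b$ with $a\neq b$. Consider the one-forms
$$\theta(s)=\langle H_as,g_b\rangle,\qquad\theta'(s)=\Omega_{ab}^\intercal[X,s].$$
By (11), they agree on $E^\perp$, the tangent space of the level sets. Their exterior derivatives therefore agree on $E^\perp$. Since $[X,u]=[X,v]=0$, this gives
$$\langle H_av,H_bu\rangle-\langle H_au,H_bv\rangle=2\Omega_{ab}^\intercal[u,v].$$
Finally, (11) yields $\langle H_au,g_c\rangle=\langle B_{ac},u\rangle=0$ for $c\le k$, $c\ne a$. Thus, $H_au-h_{g_a}u$ is a multiple of $g_a$. The same holds with $v$ in place of $u$ and with $b$ in place of $a$. Because $g_a\perp g_b$, we arrive at (10). □

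**Lemma 7.** *Let $a,b\le k$ and $\Omega_{ab}\ne0$. Let $y$ be a linear combination of the $g_c$ with $c\le k$, $c\ne a,b$, such that $[g_a,y]=[g_b,y]=0$. Then, for some $t\in\mathbb R$ and $w\in\mathbb R^n$,*

$$y=tX+\Omega_{ab}w^\intercal,\qquad Xw\in\mathbb R\,\Omega_{ab}. \tag{12}$$

**Proof.** For $c$ as in the statement and any $d\ne a,b$, we have
$$2\Omega_{ab}^\intercal[g_c,g_d]=[g_b,g_c]^\intercal\Theta^{-1}[g_a,g_d]+[g_c,g_a]^\intercal\Theta^{-1}[g_b,g_d].$$
This follows from (9) when $d\ne c$, and both sides vanish when $d=c$. Taking linear combinations over $c$ gives $\Omega_{ab}^\intercal[y,g_d]=0$ for $d\neq a,b$. For $d=a,b$, this holds by assumption.

Thus, $\Omega_{ab}\times y$ is orthogonal to $\mathcal D$, so it equals $\eta\times X$ for some $\eta\in\mathbb R^3$. Multiplying by $\Omega_{ab}^\intercal$ gives $(\Omega_{ab}\times\eta)^\intercal X=0$. Since $X$ has rank 3, $\eta=t\Omega_{ab}$ for some $t$. Then $\Omega_{ab}\times(y-tX)=0$, so $y-tX=\Omega_{ab}w^\intercal$. Finally, $0=[X,y]=(Xw)\times\Omega_{ab}$. □

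**Lemma 8.** *At an isotropic configuration, $\mathcal D$ has no orthonormal basis $\{e_a\}$ such that*
$$[e_a,e_b]^\intercal[e_c,e_d]+[e_a,e_d]^\intercal[e_c,e_b]=0$$
*for all distinct $a,b,c,d$.* (See Appendix A.2 for proof.)

### 5.2 Main Results

In all three theorems, $N\ge3$ and the weights are arbitrary positive constants.

**Theorem 1.** *A complete set of shape variables on any open set has at most $\max\{N-1,10\}$ decoupled members. For $N\ge11$, the largest possible number is exactly $N-1$.*

**Proof.** Lemma 2 attains $N-1$. Suppose that $f_1,\dots,f_k$ are decoupled with $k>n$ and $k\ge11$. Then $3n-3\geq 11$, so $n\ge5$, and we may shrink $\mathcal U$ until $\operatorname{rank}X=3$ throughout. We will find vectors for which the two sides of (10) cannot agree.

*Step 1: at each point, all brackets of elements of $E$ lie on one line.* Let $a,b,c\le k$ be distinct, $S=\{a,b,c\}$, and $T=\{1,\dots,k\}\setminus S$, so that $|T|\ge8$. By (9), the vectors $\Theta^{-1/2}[g_i,g_j]\in\mathbb R^3$, $i\in S$, $j\in T$, satisfy (7). Lemma 5 gives a nonzero $y\in\operatorname{span}\{g_j:j\in T\}$ whose brackets with $g_a,g_b,g_c$ vanish. Remove from $T$ an index that occurs in $y$ and apply the lemma again. This gives a second such vector, independent of the first.

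Suppose $\Omega_{ab}$ and $\Omega_{ac}$ are independent. By Lemma 7, each of the two vectors can be written as
$$tX+\Omega_{ab}w^\intercal=t'X+\Omega_{ac}w'^\intercal.$$
Since $X$ has rank 3, this forces $t=t'$ and then $w=w'=0$. Both vectors would be multiples of $X$, a contradiction. Thus, nonzero brackets of gradients that share an index are parallel.

Now let $\Omega_{ab}\neq0$ and $\Omega_{cd}\ne0$, with four distinct indices not exceeding $k$. If $\Omega_{ac},\Omega_{ad},\Omega_{bc},\Omega_{bd}$ all vanished, then $g_c$ and $g_d$ would have the form (12). Any two matrices of that form have zero bracket, contradicting $\Omega_{cd}\ne0$. So one of these four vectors is nonzero, and it is parallel to both $\Omega_{ab}$ and $\Omega_{cd}$. Hence there is a unit vector $\nu$ with $[E,E]\subset\mathbb R\nu$.

*Step 2: $E$ contains a plane that is invariant under rotation about $\nu$.* For $y,y'\in E$, expanding $\nu\times[y,y']=0$ gives $yy'^\intercal\nu=y'y^\intercal\nu$. Define
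$$\mathcal W=\{y^\intercal\nu:y\in E\}\subset\mathbb R^n,\qquad\tau=\dim\mathcal W,\qquad E'=\{e\in E:e^\intercal\nu=0\}.$$
Then $E'$ has dimension $k-\tau$ and is contained in
$$\{e\in\mathbb R^{3\times n}:e^\intercal\nu=0,\ e\mathcal W=0\}.$$
This space has dimension $2(n-\tau)$, and $e\mapsto\nu\times e$ maps it bijectively onto itself. Since $k>n$, the subspaces $E'$ and $\nu\times E'$ intersect nontrivially. We thus obtain

$$e,e'\in E\setminus\{0\},\qquad e^\intercal\nu=0,\qquad e'=\nu\times e,\qquad[e,e']=\|e\|^2\nu. \tag{13}$$

In particular, some bracket is nonzero. After relabeling and shrinking $\mathcal U$, we have $[g_1,g_2]\ne0$ throughout, and $\nu=[g_1,g_2]/\|[g_1,g_2]\|$ is smooth. The conditions $e\in E$, $e^\intercal\nu=0$, $\nu\times e\in E$ form a linear system with smooth coefficients. On the open set where its rank is maximal, its solutions form a smooth vector bundle of positive rank. After shrinking again, $e$ and $e'$ may be taken to be smooth vector fields. Set $\Omega=\Theta^{-1}\nu$, and note that $\nu^\intercal\Omega>0$.

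*Step 3: test directions.* Fix a point of $\mathcal U$. On $\operatorname{span}\{g_3,\dots,g_k\}$, the equations $[g_1,y]=[g_2,y]=0$ are two scalar conditions. By Lemma 7, their solutions have the form $tX+\Omega w^\intercal$ with $Xw=t'\Omega$, where $t$ and $t'$ depend linearly on $y$. Since $k-2>4$, there is a nonzero solution with $t=t'=0$. So there is a unit vector $w$ such that
$$\Omega w^\intercal\in E,\qquad Xw=0.$$
For any $y\in E$, the bracket $[\Omega w^\intercal,y]=\Omega\times(yw)$ is parallel to $\nu$ and orthogonal to $\Omega$, so it is zero. Thus, $yw\in\mathbb R\Omega$. Since the columns of $e$ and $e'$ are orthogonal to $\nu$, it follows that

$$ew=e'w=0,\qquad\xi w^\intercal\in\mathcal D\cap E^\perp\ \text{ for every }\xi\perp\Omega. \tag{14}$$

*Step 4: the contradiction.* Define a smooth $3\times3$ matrix field $Z$ by
$$Z\eta=\nu\times\Big(\eta-\frac{\nu^\intercal\eta}{\nu^\intercal\Omega}\,\Omega\Big).$$
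Then $Z\Omega=0$, $Ze=e'$ and $Ze'=-e$ throughout $\mathcal U$.

At the point fixed in Step 3, choose a unit vector $\xi$ orthogonal to $\nu$ and $\Omega$, and let $\xi'=-Z^\intercal\xi$. The vector $\xi'$ is orthogonal to $\Omega$ and differs from $\nu\times\xi$ by a multiple of $\nu$. Hence $\xi\times\xi'$ is parallel to $\Omega$ and $\nu^\intercal(\xi\times\xi')=1$. By (14), the matrices $u=\xi w^\intercal$ and $v=\xi'w^\intercal$ belong to $\mathcal D\cap E^\perp$, and
$$[u,v]=\Omega/(\nu^\intercal\Omega).$$

Now differentiate $e'=Ze$ along any $s\in E^\perp$ and take the inner product with $u$. The term $\langle(D_sZ)e,u\rangle=\xi^\intercal(D_sZ)ew$ vanishes by (14). Therefore,
$$\langle D_se',u\rangle=\langle D_se,Z^\intercal u\rangle=-\langle D_se,v\rangle.$$
By (8) and the symmetry of $h_e$ and $h_{e'}$, we get $h_{e'}u=-h_ev$. The same argument applied to $-e=Ze'$ gives $h_{e'}v=h_eu$. Substituting these relations and (13) into (10) yields
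$$-\|h_ev\|^2-\|h_eu\|^2=\frac{2\|e\|^2\|\Omega\|^2}{\nu^\intercal\Omega}>0,$$
which is impossible. □

Next, we drop the requirement that the variables be part of a complete set.

**Theorem 2.** *On any open set, a set of mutually orthogonal shape variables has at most $7(N-1)/3$ members.*

**Proof.** Let $f_1,\dots,f_k$ be mutually orthogonal, and fix a point. Let $E$ be the span of the gradients and $r=\dim E^\perp=3n-k$. For $a\ne b$, let $A_{ab}$ be the projection of $B_{ab}$ onto $E^\perp$. By (5), $B_{ab}-A_{ab}\in\operatorname{span}\{g_a,g_b\}$. Hence (6) holds with $A$ in place of $B$, which gives (7) for any disjoint index sets. Since $\Omega\times X\in E^\perp$, (4) also holds with $A$ in place of $B$.

Identify $\mathbb R^3$ with the imaginary quaternions, so that $g_a\in\mathbb H^n$. Choose $S$ such that $\{g_a:a\in S\}$ is a basis of the right $\mathbb H$-span of all the gradients. Then $|S|\le n$. Let $T$ contain the remaining indices.

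Suppose $|T|>2r$. By Lemma 5 and (4), there is a nonzero real combination $y=\sum_{c\in T}\beta_cg_c$ with $[g_a,y]=0$ for all $a\in S$. We also have $\langle g_a,y\rangle=0$. With $*$ denoting the quaternionic conjugate transpose,
$$y^*g_a=\langle y,g_a\rangle-[y,g_a]=0\qquad(a\in S).$$
But $y=\sum_{a\in S}g_aq_a$ for some quaternions $q_a$, so $y^*y=0$, a contradiction. Therefore, $k-n\le|T|\le2(3n-k)$, that is, $3k\le7n$. □

**Theorem 3.** *If $N\ge6$, no open set carries $3N-6$ mutually orthogonal shape variables. If $N=4$ or $5$, no open set with an isotropic configuration in its closure carries them. Consequently, they exist on a dense open set if and only if $N=3$.*

**Proof.** For $N\ge6$, we have $3N-6>7(N-1)/3$, and Theorem 2 applies.

For $N=4,5$, take a sequence in $\mathcal U$ converging to an isotropic configuration. Its terms eventually have rank 3, and all the variables are decoupled, so the normalized gradients satisfy (9). Along a subsequence, they converge to an orthonormal basis of $\mathcal D$ at the limit. Since $\Theta$ is a multiple of $I_3$ there, this contradicts Lemma 8.

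For $N=3$, Lemma 3 provides the three variables. □

**Remark 3.** The arguments simplify for planar formations. There, $X\in\mathbb C^n$, the bracket is the scalar $\langle iy,y'\rangle$, and a complete set has $2N-3$ members. The proof of Lemma 7 gives $iy\in\mathbb R\,iX$, so $y\in\mathbb RX$. If $k>n$ variables are decoupled, then $E\cap iE\ne0$, so some bracket is nonzero. A subspace of dimension at least $k-4$ then lies in $\mathbb RX$, and $k\le5$. The lengths and relative angles of the Jacobi vectors give $n$ decoupled variables, so the planar maximum is exactly $N-1$ for $N\ge6$.

The proof of Theorem 2, with $\mathbb C$ in place of $\mathbb H$ and $r=2n-k$, gives the bound $5(N-1)/3$. Functions on $\mathbb{CP}^m$ lift to $\mathbb C^{m+1}$, where they are orthogonal to $\|X\|$. Hence an open subset of $\mathbb{CP}^m$, with its standard metric, carries at most $(5m+2)/3$ smooth functions with nonzero, mutually orthogonal gradients. For $m\ge3$, this is less than $2m$ and is a quantitative form of the result of Gauduchon and Moroianu (2020).

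## 6 Conclusion

This paper examined whether the orthogonality that projection variables give to one agent can be given to the whole formation. Under gradient control with constant weights and $N\ge11$, the largest number of decoupled shape errors is $N-1$, about one third of the total. Mutual orthogonality is limited to $7(N-1)/3$ variables. The upper bounds apply to every sensing graph, whereas the constructions use centroids and are not claimed to be decentralized. When the weights are masses, $\langle g_a,g_b\rangle$ is the vibrational kinetic energy matrix, so the same bounds apply to the internal coordinates of a molecule.

Three questions remain unsettled: the exact number of decoupled variables for $4\le N\le10$, the gap between Lemma 3 and Theorem 2, and the local existence of fully orthogonal sets away from isotropic configurations for $N=4,5$.

## Appendix A Lemma Proofs

### A.1 Lemma 5

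For $z\in\mathbb R^S$, let $v_c(z)=\sum_az_aA_{ac}$. By (7),

$$v_c(z)^\intercal v_d(z)=\sum_az_a^2A_{ac}^\intercal A_{ad}\qquad(c\ne d). \tag{15}$$

Thus, the off-diagonal entries of the Gram matrix do not depend on the signs of the $z_a$. We will find a dependent subfamily for which the same is true of the diagonal entries. The device of recovering a diagonal entry from two disjoint bases comes from factor analysis (Anderson and Rubin, 1956).

For $T'\subset T$, let $\operatorname{rk}T'$ be the maximum over $z$ of the rank of $\{v_c(z):c\in T'\}$. The maximum is attained outside a proper algebraic subset. We can therefore fix $z$ with nonzero entries such that all these maxima are attained at every $z'$ obtained from $z$ by sign changes.

Since $|T|>2r$, there is a minimal set $T_0$ with $|T_0|>2\operatorname{rk}T_0$. Let $r_0=\operatorname{rk}T_0$ and $c\in T_0$. By minimality and Lemma 1, $T_0\setminus\{c\}$ splits into two independent sets $T_1$ and $T_2$. Together they have at least $2r_0$ elements, so each has exactly $r_0$. For every $z'$, each of them indexes a basis of $\operatorname{span}\{v_d(z'):d\in T_0\}$.

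Consider the matrix with entries $v_i(z')^\intercal v_j(z')$, where $i\in T_1\cup\{c\}$ and $j\in T_2\cup\{c\}$. It is singular, and the cofactor of $\|v_c(z')\|^2$ is nonzero. All its other entries are of the form (15). Hence $\|v_c(z')\|^2$ does not depend on the signs. (If $r_0=0$, it is zero.)

The Gram matrix of $\{v_c(z'):c\in T_0\}$ is therefore the same singular matrix for all $z'$. Let $\beta\neq0$ be in its kernel, extended by zero outside $T_0$. Then
$$\sum_az'_a\sum_c\beta_cA_{ac}=0$$
for every choice of signs. Changing one sign at a time shows that each inner sum is zero. □

### A.2 Lemma 8

Right multiplication by an orthogonal matrix preserves inner products and brackets, and scaling $X$ does not change $\mathcal D$. We may thus assume $X=[I_3\ \,0]$. With $q=n-3\geq 0$, the space $\mathcal D$ consists of the matrices $[\Sigma\ \,Y]$ with $\Sigma$ symmetric and $Y\in\mathbb R^{3\times q}$. Its dimension is $6+3q$.

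Let $L_s$, $s=1,2,3$, be the matrix of the cross product with the $s$th coordinate vector. Define skew operators on $\mathcal D$ by
$$\omega_s[\Sigma\ \,Y]=\big[\tfrac12(L_s\Sigma-\Sigma L_s)\ \ L_sY\big].$$
Suppose the basis exists, and put $c_{ab}=[e_a,e_b]$. The $s$th component of $c_{ab}$ is $\langle\omega_se_a,e_b\rangle$. Let
$$W_{abcd}=c_{ab}^\intercal c_{cd}+c_{ad}^\intercal c_{cb},\qquad\Phi=\tfrac12\sum_{a,b,c,d}W_{abcd}^2,$$
where the sum includes repeated indices. We evaluate $\Phi$ in two ways.

First, expanding the square gives
$$\Phi=\sum_{s,t}\Big((\operatorname{tr}\omega_s\omega_t)^2+\operatorname{tr}(\omega_s\omega_t\omega_s\omega_t)\Big).$$
The space $\mathcal D$ is the orthogonal sum of the invariant subspaces formed by the multiples of $X$, the traceless matrices $\Sigma$, and each of the $q$ columns of $Y$. On these, $\omega_s$ equals $0$, $J_s/2$ and $J_s$, respectively. Here, the $J_s$ are the rotation generators, with $J_1J_2-J_2J_1=J_3$ cyclically. They satisfy $\sum_sJ_s^2=-\gamma\,\mathrm{Id}$, where $\gamma=6$ on traceless matrices and $\gamma=2$ on columns.

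The commutation relations give $\sum_sJ_sJ_tJ_s=(1-\gamma)J_t$. On such a block of dimension $\ell$, we thus have
$$\operatorname{tr}J_sJ_t=-\delta_{st}\gamma\ell/3,\qquad\sum_{s,t}\operatorname{tr}(J_sJ_tJ_sJ_t)=\gamma(\gamma-1)\ell.$$
It follows that

$$\Phi=3\big(\tfrac52+2q\big)^2+\tfrac{150}{16}+6q=\tfrac{225}8+36q+12q^2. \tag{16}$$

Second, by assumption only terms with repeated indices contribute to $\Phi$. Let
$$P=\sum_{a,b,d\ \text{distinct}}(c_{ab}^\intercal c_{ad})^2,\qquad Q=\sum_{a\ne b}\|c_{ab}\|^4.$$
The contributions to $\sum W_{abcd}^2$ are as follows.

- With exactly one coincidence, $a=c$ and $b=d$ each give $4P$, and the other four coincidences each give $P$.
- With two pairs, $(a=c,\ b=d)$ gives $4Q$, and the other two pairings each give $Q$.
- Terms with three or more equal indices vanish.

Therefore, with $M_a=\sum_bc_{ab}c_{ab}^\intercal$ and the Frobenius norm,

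$$\Phi=6P+3Q=6\sum_a\|M_a\|^2-3Q. \tag{17}$$

The entries of $M_a$ are $\langle\omega_se_a,\omega_te_a\rangle$. If $e_a=[\Sigma\ \,Y]$, each column $y$ of $Y$ contributes $\|y\|^2I_3-yy^\intercal$ to $M_a$. Diagonalizing $\Sigma$ by a rotation shows that its contribution has eigenvalues $\frac12(\sigma_i-\sigma_j)^2$, $i<j$, where the $\sigma_i$ are the eigenvalues of $\Sigma$. Each contribution has norm equal to its trace divided by $\sqrt2$. For $\Sigma$, this is because $\sum_i\delta_i^4=\frac12(\sum_i\delta_i^2)^2$ whenever $\delta_1+\delta_2+\delta_3=0$. With $\tau_a=\operatorname{tr}M_a$, the triangle inequality gives $\|M_a\|^2\le\tau_a^2/2$.

Since $\tau_a=\sum_{b\ne a}\|c_{ab}\|^2$, the Cauchy–Schwarz inequality gives $Q\ge\sum_a\tau_a^2/(5+3q)$. Moreover, the $\tau_a$ are the diagonal entries of $-\sum_s\omega_s^2$, whose nonzero eigenvalues are $3/2$ (five times) and $2$ ($3q$ times). Hence $\sum_a\tau_a^2\le45/4+12q$, and (17) yields
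$$\Phi\le3\Big(1-\frac1{5+3q}\Big)\Big(\frac{45}4+12q\Big).$$
For $q=0$, the right side is $27<225/8$. For $q\ge1$, it is less than $135/4+36q$, which is less than the value in (16). Both cases are contradictions. □
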